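# Does the Gaussian Computational-statistical Tradeoff Survive without Gaussian Inputs? An Analysis on Index Models in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian inputs, efficient algorithms learn a single-index model from about $d^{s^\star/2}\vee d$ samples, where $s^\star$ is the generative exponent of the link. We ask whether this tradeoff is an artifact of Gaussianity. Consider any isotropic design that has a bounded Poincaré constant and can be sampled without labels. We give a polynomial-time algorithm that, for *every* signal direction, uses $\tilde O(d^{s^\star/2}\vee d)$ labels to produce a list containing an accurate estimate. Here $s^\star$ is still the *Gaussian* generative exponent, even when the index is far from Gaussian. For each such design we also prove a statistical query (SQ) lower bound of $d^{s^\star/2-o(1)}$. We then show that the gap occurs only along Gaussian directions: if the law of the index is at constant distance from the Gaussian, $\tilde O(d)$ labels suffice whatever the value of $s^\star$. The upper bounds extend to $k$-sparse signals, with $\tilde O(k^{s^\star})$ labels, and, under a density condition, to multi-index models. The main tool is an algorithmic Lindeberg theorem for dependent coordinates.

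## 1 Introduction

Feature learning is the discovery, from data, of the few input directions that matter. Its standard test case is the single-index model $y\sim p(\cdot\mid\langle\theta^\star,z\rangle)$, which is well understood for $z\sim\mathcal N(0,I_d)$. There, $O(d)$ samples determine $\theta^\star$, while efficient SQ algorithms need about $d^{s^\star/2}$ (Damian et al., 2024). Chen et al. (2026) attain this rate with a gradient-trained two-layer network, and they obtain the rate $k^{s^\star}$ for sparse signals. They leave non-Gaussian designs as an open problem.

There is reason to doubt that the Gaussian answer survives. The exponent $s^\star$ records exact cancellations against Hermite polynomials, and a change of design can both destroy and create such cancellations. Central limit theorems make the index nearly Gaussian in most directions. They do not cover, for instance, a signal with one dominant feature. Along such a direction, a link with $s^\star=1$ can produce labels uncorrelated with every polynomial of degree $100$ in the index.

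### 1.1 Contributions

**Theorem 1.1 (Informal).** *Fix a link with Gaussian generative exponent $s^\star$, and any isotropic design with bounded Poincaré constant that can be sampled without labels.*

- *Every signal can be list-recovered in polynomial time from $\tilde O(d^{s^\star/2}\vee d)$ labels.*
- *For regular noisy links, efficient SQ algorithms need $d^{s^\star/2-o(1)}$ labels on the same design.*
- *If the index is at constant distance from Gaussian, $\tilde O(d)$ labels suffice.*

This rests on three contributions.

1. **A Lindeberg theorem without independence** (Theorem 4.1). Every Poincaré design has an efficiently computable dictionary of polynomially many directions. Any direction nearly orthogonal to each of them gives an approximately Gaussian marginal.

2. **The tradeoff for each design** (Theorems 4.2 and 4.4). For $s^\star\ge2$, the worst direction of each design has exactly the Gaussian exponent. Non-Gaussian directions have exponent at most one.

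3. **Sparse and multi-index models** (Theorems 5.1 and 5.3). The Gaussian rates of Chen et al. (2026) and Damian et al. (2025) remain achievable for every sparse signal and every index space.

### 1.2 Related Works

Sharp exponents are known for Gaussian designs (Damian et al., 2024, 2025; Chen et al., 2026) and for spherically symmetric ones (Joshi et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). Other work treats anisotropic Gaussians (Mousavi-Hosseini et al., 2023), nearly Gaussian or spherical designs (Zweig et al., 2023), and designs with a known score function (Yang et al., 2017). The closest setting is that of Diakonikolas et al. (2026), who use polynomial moment tensors to learn multi-index models under log-concave designs. Their aim is robustness, rather than the sharp exponent.

Several of our ingredients are borrowed.

- Growing a subspace by conditioning on directions already found follows Diakonikolas et al. (2025) and Damian et al. (2025). Our labeled statistic is a split-sample form of the latter's U-statistic.
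- Liu and Li (2022) use moment-adjusted polynomials under a Poincaré inequality.
- Rounding a tensor by Gaussian contraction is due to Ma et al. (2016). For third moments, the tensor norm that we need appears in Eldan (2013).
- Cornacchia et al. (2025) show that random shifts lower the exponent of a link.
- Our lower bound controls one query at a time, as in Diakonikolas et al. (2023).

Theorem 4.1 complements the central limit theorem of Klartag (2007), which concerns most directions, by locating the exceptional ones. It plays the role that the critical index plays on the hypercube (Servedio, 2007).

## 2 Problem Setup

We write $T[S]$ for tensor contraction, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The normalized Hermite polynomials are $h_j$. The symbols $\tilde O$ and $\lessapprox$ hide powers of $\log d$, and $o(1)$ refers to $d\to\infty$.

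**Index models.** A labeled sample is generated as
$$z\sim\mu,\qquad x=\Theta^{\star\top}z\in\mathbb R^r,\qquad y\sim p(\cdot\mid x),$$
where $\Theta^\star\in\mathbb R^{d\times r}$ has orthonormal columns and $y\in\mathbb R$. The link $p$ and the rank $r$ do not depend on $d$. Until Section 5 we take $r=1$ and write $\theta^\star$ for $\Theta^\star$.

**Assumption 2.1 (Design).** The design $\mu$ has mean zero and covariance $I_d$. For a constant $C_P$ and all locally Lipschitz $f$,
$$\operatorname{Var}f(z)\le C_P\,\mathbb E\|\nabla f(z)\|^2.$$
The learner may draw polynomially many unlabeled samples from $\mu$.

This covers uniformly strongly log-concave designs, products of log-concave laws such as the solid cube, and isotropic Lipschitz images of a Gaussian. The Kannan–Lovász–Simonovits conjecture asserts that all isotropic log-concave designs qualify. Unlabeled samples serve only to estimate moments of $\mu$, which the Gaussian theory takes as known.

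**Generative exponent.** Following Damian et al. (2024), let
$$s^\star=\min\{j\ge1:\ \mathbb E[h_j(x)\mid y]\neq0\},\qquad\text{computed with }x\sim\mathcal N(0,1).$$
Thus $s^\star$ depends on the link alone, not on $\mu$ or $\theta^\star$.

**Assumption 2.2 (Link).** The map $x\mapsto p(\cdot\mid x)$ is weakly continuous at Lebesgue-almost every $x$, and $s^\star<\infty$.

Let $\mathcal T_1,\mathcal T_2,\dots$ enumerate the label transformations $\cos(\omega y)$ and $\sin(\omega y)$ with $\omega$ rational. They determine finite signed measures on $\mathbb R$. Each $\phi_i(x)=\mathbb E[\mathcal T_i(y)\mid x]$ is bounded and almost everywhere continuous.

**Cumulant and Appell tensors.** Define symmetric tensors $\kappa_j$ and $A_j(z)$ by the following expansions near $w=0$:
$$\log\mathbb E e^{\langle w,z\rangle}=\sum_{j\ge1}\frac{\kappa_j[w^{\otimes j}]}{j!},\qquad \frac{e^{\langle w,z\rangle}}{\mathbb E_{z'\sim\mu}e^{\langle w,z'\rangle}}=\sum_{j\ge0}\frac{A_j(z)[w^{\otimes j}]}{j!}.\tag{1}$$
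The function $A_j(z)[w^{\otimes j}]$ is a polynomial in $\langle w,z\rangle$, and its coefficients are polynomials in the moments of $\langle w,z\rangle$. If $\langle w,z\rangle$ is standard Gaussian, it equals $\sqrt{j!}\,h_j(\langle w,z\rangle)$. It takes the place of the Hermite activation of Chen et al. (2026).

## 3 Overview of Techniques

We maintain a subspace $V$ of constant dimension and split the index as $x=u+\xi$, where
$$u=\langle P_V\theta^\star,z\rangle,\qquad \xi=\langle w,z\rangle,\qquad w=P_V^\perp\theta^\star.$$
Adding to $V$ a vector with constant overlap with $w$ raises $\|P_V\theta^\star\|^2$ by a constant. Only constantly many such steps are possible, so we can afford polynomially many guesses at each step. Three cases arise.

**The residual is not an independent Gaussian.** Then some cumulant involving $w$ is large. The Poincaré inequality bounds every slice $\kappa_j[v]$ in Frobenius norm. As a result, a random contraction of $\kappa_j$ has, with inverse polynomial probability, an eigenvector correlated with $w$. This step uses no labels.

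**The residual is an independent Gaussian and $u=0$.** Then $(x,y)$ has its Gaussian law, so a transformed label correlates with $A_{s^\star}(z)[w^{\otimes s^\star}]$. A spectral step on $\tilde O(d^{s^\star/2}\vee d)$ labels makes progress.

**The residual is an independent Gaussian and $u\ne0$.** If no degree-one statistic helps, then $t\mapsto\mathbb E[\phi_i(t+\xi)\xi]$ vanishes on the support of $u$. That support is an interval, by the Poincaré inequality. The function is entire, because $\xi$ is Gaussian. So it vanishes identically, which forces the link to be trivial.

Only the second case is expensive, and it requires the whole index to be Gaussian.

## 4 Algorithm for Single-Index Models

### 4.1 A Dictionary of Non-Gaussian Directions

**Theorem 4.1 (Lindeberg dictionary).** *Under Assumption 2.1, fix $K\ge3$ and $\eta>0$. In polynomial time and without labels, one can compute a set $\mathcal D$ of unit vectors with the following property. With probability $1-o(1)$,*
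$$\big|\kappa_j[w\otimes w_2\otimes\dots\otimes w_j]\big|\ \le\ \eta\ \vee\ 4B\max_{v\in\mathcal D}|\langle v,w\rangle|$$
*simultaneously for all $3\le j\le K$ and all $w,w_2,\dots,w_j$ in the unit ball. Here $B$ depends only on $K$ and $C_P$.*

The dictionary consists of the eigenvectors of the matrices $\kappa_j[G]$, for polynomially many Gaussian tensors $G$. For independent coordinates one can take $\mathcal D=\{e_1,\dots,e_d\}$, and the maximum becomes the familiar $\|w\|_\infty$.

### 4.2 The Learning Algorithm

**Algorithm 1 (Subspace growth).** The inputs are a degree $s$, a resolution $K\ge s\vee3$, a batch size $n$ and an accuracy $\varepsilon$. The constants $\delta$ and $t_{\max}$ depend only on $(K,C_P,r)$ and are fixed in Appendix C.3.

1. Build $\mathcal D$ with $\eta=1/K$. Let $\mathcal V_0$ contain only the zero subspace.
2. For $t=0,\dots,t_{\max}-1$, draw two fresh labeled batches of size $n$. For each $V\in\mathcal V_t$, do the following.
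   - Consider each $1\le j\le s$ and each $\psi(z,y)=\mathcal T_i(y)\langle v,z\rangle^m$, where $i\le K$, $0\le m\le K$, and $v$ ranges over a $\delta$-net of the unit ball of $V$.
   - Average $\psi A_j(z)$ over each batch. Unfold the two averages into $d\times d^{j-1}$ matrices $\hat T_1,\hat T_2$, and set $M=\hat T_1\hat T_2^\top$.
   - Put $V+\mathbb Rv'$ into $\mathcal V_{t+1}$ for every $v'\in\mathcal D$, and for every $v'$ in a left singular basis of each such $M$.
3. For every subspace constructed, output an $\varepsilon/3$-net of its orthonormal $r$-frames.

All subspaces at one level share the same two batches, so the algorithm uses $O(n)$ labels.

### 4.3 Feature Alignment and Statistical Complexity

**Theorem 4.2 (Sample complexity in every direction).** *Under Assumptions 2.1 and 2.2, fix $\varepsilon,\nu\in(0,1)$ and any constant $K\ge K_0(p,C_P,\varepsilon,\nu)$. Run Algorithm 1 in either of the following settings.*

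*(a) The signal $\theta^\star$ is arbitrary, $s=s^\star$, and $n=\tilde O(d^{s^\star/2}\vee d)$.*

*(b) The law of $\langle\theta^\star,z\rangle$ is at Kolmogorov distance at least $\nu$ from $\mathcal N(0,1)$, $s=1$, and $n=\tilde O(d)$.*

*Then the algorithm runs in polynomial time. With probability $1-o(1)$, its output contains a vector within distance $\varepsilon$ of $\theta^\star$.*

Some extra condition is needed to pass from a list to one vector, since the link might be constant on the range of the index. The next result gives one. Write $\phi=(\phi_1,\dots,\phi_m)$ for any fixed $m$.

**Corollary 4.3 (Selecting one direction).** *In Theorem 4.2, suppose that $\phi$ is continuous or that $\mu$ is log-concave. For large enough $K$, a further $\log^2d$ labels yield $\hat\theta$ and $\hat f$ such that, with probability $1-o(1)$,*
$$\mathbb E_z\|\hat f(\langle\hat\theta,z\rangle)-\phi(x)\|^2\le\varepsilon.$$
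*If $\mu$ is log-concave and $\mathbb E\|\phi(x)-\mathbb E\phi(x)\|^2\ge\nu$, one can also ensure $|\langle\hat\theta,\theta^\star\rangle|\ge1-\varepsilon$.*

We now turn to the lower bound. Given a query $f(z,y)\in[0,1]$ with mean $\alpha$, the oracle $\mathrm{VSTAT}(n)$ returns $\alpha$ up to error $n^{-1}\vee\sqrt{\alpha(1-\alpha)/n}$. Let $\mathbb Q_y$ be the law of $y$ when $x\sim\mathcal N(0,1)$.

Call the link *regular* if $x\mapsto \mathrm dp(\cdot\mid x)/\mathrm d\mathbb Q_y$ is a bounded Lipschitz map into $L^2(\mathbb Q_y)$. Any bounded Lipschitz function plus Gaussian noise is regular. An example is $x^2e^{-x^2}$, which has $s^\star=4$.

**Theorem 4.4 (SQ lower bound for every design).** *Under Assumption 2.1, let the link be regular and let $\theta^\star$ be uniform on the sphere. Fix $\iota>0$ and let $n\le d^{s^\star/2-\iota}$. Suppose an algorithm knows $\mu$ and $p$, makes polynomially many $\mathrm{VSTAT}(n)$ queries, and outputs polynomially many unit vectors. For some valid oracle, with probability $1-o(1)$, every output has overlap at most $d^{-1/2}\log d$ with $\theta^\star$.*

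**Remark 4.5 (The Poincaré inequality cannot simply be dropped).** Let $z_1$ be a random sign and let the other coordinates be independent Gaussians. Take $\theta^\star=(1,\theta')/\sqrt2$ with $\|\theta'\|=1$, and fix any $m$.

The function $xe^{-x^2/2}$ is not in the span of the functions $h_j(\sqrt2x\mp1)e^{-(\sqrt2x\mp1)^2/2}$ with $j<m$. Hence some smooth, compactly supported $\varphi$ with $|\varphi|\le1$ is orthogonal to all of the latter but not to the former.

Signs $y$ with $\mathbb E[y\mid x]=\varphi(x)$ then have $s^\star=1$. Yet $(y,z_1)$ is the label of a Gaussian single-index model in $\theta'$ whose generative exponent is at least $m$.

## 5 Exploiting the Structure: Sparse and Multi-index Models

### 5.1 Sparse Signals

Only the matrix $M$ changes. Let $\mathcal B$ consist of $e_1,\dots,e_d$ and an orthonormal basis of $V$, and set $\tau=(\log d)^{2K+2}/\sqrt n$. Let $M$ be the unfolding of the tensor $S$ of least Frobenius norm such that
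$$\big|(S-\hat T_1)[b_1\otimes\dots\otimes b_j]\big|\le\tau\qquad\text{for all }b_1,\dots,b_j\in\mathcal B.\tag{2}$$
This is a convex quadratic program of polynomial size.

**Theorem 5.1 (Sparse signals).** *If $\theta^\star$ is $k$-sparse, Theorem 4.2 holds for this variant with $n=\tilde O(k^{s^\star})$ in case (a) and $n=\tilde O(k)$ in case (b).*

For $\log^2d\ll k\le\sqrt d$, case (a) matches the Gaussian SQ lower bound of Chen et al. (2026).

### 5.2 Multi-index Models

Let $x\sim\mathcal N(0,I_r)$ and let $U\subsetneq\mathbb R^r$ be a subspace. Define $s(U)$ as the least degree of a mean-zero polynomial $\pi$ with $\mathbb E[\pi(P_U^\perp x)\mid P_Ux,y]\ne0$. Set $s^\star=\max_Us(U)$.

This is the generative leap of Damian et al. (2025), who take the maximum along one canonical flag. To see that the two agree, consider the first member of their flag not contained in $U$. It supplies a Hermite tensor with a nonzero block involving $U^\perp$.

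**Assumption 5.2.** All marginals of $\mu$ of dimension at most $2r$ have densities that are bounded above, and bounded away from zero on each ball. The bounds depend neither on the marginal nor on $d$.

This holds for $\sqrt{1-\sigma^2}\,z_0+\sigma g$, where $z_0$ satisfies Assumption 2.1, $g$ is an independent standard Gaussian, and $\sigma>0$ is fixed.

**Theorem 5.3 (Every index space).** *Under Assumptions 2.1, 2.2 and 5.2, Theorems 4.2 and 5.1 hold for every fixed $r$ and every $\Theta^\star$, with distance in Frobenius norm. Sparsity now means $k$ nonzero rows, and case (b) requires its hypothesis for every unit vector in the index space. The constant $K_0$ also depends on the density bounds. Moreover, a further $\log^2d$ labels select a single frame whose span $W$ satisfies $\|P_W^\perp\Theta^\star\|\le\varepsilon$ with probability $1-o(1)$.*

## 6 Conclusions and Future Directions

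On every design with a bounded Poincaré constant, the Gaussian generative exponent gives the label exponent of the hardest direction. A superlinear label cost can arise only where the index is asymptotically Gaussian.

Three limitations remain. First, the accuracy is a fixed constant. The resolution $K_0$ comes from compactness, so the degree of the polynomial running time depends on the link and the accuracy in a non-explicit way. Second, the algorithm is spectral and needs the moments of the design. We do not show that gradient training of a network matches it. Third, as in the Gaussian theory, the lower bound holds only within a restricted model of computation.

## References

- S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
- E. Cornacchia, D. Mikulincer and E. Mossel (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. *COLT*.
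- M. Cule and R. Samworth (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4.
- A. Damian, J. D. Lee and J. Bruna (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation. *FOCS*.
- I. Diakonikolas, D. M. Kane and M. Ma (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- I. Diakonikolas, D. M. Kane, L. Ren and Y. Sun (2023). SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.
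- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- F. Götze and H. Sambale (2019). Higher order concentration in presence of Poincaré-type inequalities. *High Dimensional Probability VIII*.
- N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro (2025). Learning single-index models via harmonic decomposition. *NeurIPS*.
- B. Klartag (2007). A central limit theorem for convex sets. *Invent. Math.* 168.
- H. Latourelle-Vigeant and T. Misiakiewicz (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- A. Liu and J. Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- T. Ma, J. Shi and D. Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki and M. A. Erdogdu (2023). Gradient-based feature learning under structured data. *NeurIPS*.
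- R. A. Servedio (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16.
- J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- J. A. Tropp (2016). The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*.
- Z. Yang, K. Balasubramanian and H. Liu (2017). High-dimensional non-Gaussian single index models via thresholded score function estimation. *ICML*.
- A. Zweig, L. Pillaud-Vivien and J. Bruna (2023). On single-index models beyond Gaussian data. *NeurIPS*.

## A Notation and Preliminaries

Constants, including those hidden by $\lesssim$, never depend on $d$, on the particular design, or on the signal.

The Poincaré inequality implies, for all $q\ge2$,
$$\|f-\mathbb Ef\|_q\le Cq\,\big\|\,\|\nabla f\|\,\big\|_q,\tag{3}$$
where $C$ depends only on $C_P$ (see Götze and Sambale, 2019). In particular, $1$-Lipschitz functions of $z$ have uniformly exponential tails around their means.

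We use two published matrix inequalities. For symmetric $d\times d$ matrices $S_i$ and independent standard Gaussians $g_i$, Tropp (2015) gives
$$\mathbb E\Big\|\sum_i g_iS_i\Big\|\le\Big(2\log(2d)\,\Big\|\sum_iS_i^2\Big\|\Big)^{1/2}.\tag{4}$$
For independent centered random matrices $Y_i$ with dimensions polynomial in $d$, Tropp (2016) gives
$$\mathbb E\Big\|\sum_iY_i\Big\|^2\lessapprox\Big\|\sum_i\mathbb EY_iY_i^\top\Big\|+\Big\|\sum_i\mathbb EY_i^\top Y_i\Big\|+\mathbb E\max_i\|Y_i\|^2.\tag{5}$$

**Lemma A.1 (Appell bounds).** *There is $B=B(K,C_P)\ge1$ such that the following hold for $j\le K$.*

*(i) $\|A_j(z)[S]\|_q\le Bq^j\|S\|_F$ for every tensor $S$ of order $j$ and every $q\ge2$.*

*(ii) $\|\mathbb E[\psi A_j(z)]\|_F\le B\|\psi\|_2$ for every square-integrable $\psi$.*

*(iii) $\|\kappa_j[v]\|_F\le B\|v\|$ for every $v\in\mathbb R^d$.*

*Proof.* Symmetrizing $S$ does not increase its norm, so assume that $S$ is symmetric. Taking expectations in (1) gives $\mathbb EA_j=0$ for $j\ge1$. Differentiating (1) in $z_l$ gives $\partial_lA_j[S]=jA_{j-1}[S[e_l]]$. By (3) and Minkowski's inequality,
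$$\|A_j[S]\|_q^2\le(Cqj)^2\sum_l\big\|A_{j-1}[S[e_l]]\big\|_q^2.$$
Since $\sum_l\|S[e_l]\|_F^2=\|S\|_F^2$, induction proves (i). Cauchy–Schwarz and duality give (ii), after enlarging $B$.

For (iii), multiply the second identity in (1) by $z$ and take expectations. The left side becomes the gradient of $\log\mathbb Ee^{\langle w,z\rangle}$. Hence $\kappa_j[v]=\mathbb E[\langle v,z\rangle A_{j-1}(z)]$, and (ii) applies. ∎

**Lemma A.2 (Rounding).** *Suppose $\|S\|_F\le b$, $\|w\|\le1$, $\|S^\top w\|\ge\eta$ and $\|M-S\|\le\eta/4$. Then every left singular basis of $M$ contains a vector $v$ with $|\langle v,w\rangle|\ge\eta/(4b)$.*

*Proof.* Let $\sigma_i$ and $v_i$ be the singular values and left singular vectors of $M$, and let $I=\{i:\sigma_i>\eta/2\}$. Weyl's inequality gives $\sigma_i\le2\sigma_i(S)$ for $i\in I$, so $\sum_{i\in I}\sigma_i^2\le4b^2$. Therefore
$$\frac{9\eta^2}{16}\le\|M^\top w\|^2\le4b^2\max_i\langle v_i,w\rangle^2+\frac{\eta^2}{4}.\qquad∎$$

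**Estimated moments.** The entries of $\kappa_j$ and the coefficients of $A_j$ are fixed polynomials in the moments of order at most $K$. For any constant $C$, Chebyshev's inequality shows that polynomially many unlabeled samples estimate all these moments within $d^{-C}$, with probability $1-o(1)$.

With the same probability, all samples and Gaussian tensors below have norms bounded by a fixed polynomial in $d$. Using estimated moments therefore perturbs each empirical tensor and each contraction by an arbitrarily small inverse polynomial. The arguments below leave room for this error, so we write them with exact moments.

## B Proof of Theorem 4.1

We may assume $\eta\le1$. Fix $3\le j\le K$, and let $G$ be a tensor of order $j-2$ with independent standard Gaussian entries. Then $\kappa_j[G]$ is a symmetric Gaussian matrix series. Its variance matrix has quadratic form $v\mapsto\|\kappa_j[v]\|_F^2$. By Lemma A.1(iii) and (4),
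$$\mathbb E\|\kappa_j[G]\|\le\Lambda:=B\sqrt{2\log(2d)}.$$

**One target.** Fix $W=w_3\otimes\dots\otimes w_j$ with unit factors. Write $G=gW+G^\perp$, where $g=\langle G,W\rangle$ is standard Gaussian and independent of $G^\perp$.

Jensen's inequality gives $\mathbb E\|\kappa_j[G^\perp]\|\le\Lambda$, so this norm is at most $2\Lambda$ with probability at least $1/2$. Independently, $g\ge32\Lambda/\eta$ with probability at least $2d^{-C}$, for some $C=C(B,\eta)$. Thus, with probability at least $d^{-C}$,
$$\big\|g^{-1}\kappa_j[G]-\kappa_j[W]\big\|\le\eta/16.\tag{6}$$

**All targets.** Take a net of the unit sphere with mesh $\eta/(16KB)$. It yields $e^{O(d)}$ tuples $(w_3,\dots,w_j)$. Draw $d^{C+2}$ independent copies of $G$. With probability at least $1-e^{O(d)-d^2}$, every such tuple satisfies (6) for some copy.

By Lemma A.1(iii), moving each factor of $W$ to the net changes $\kappa_j[W]$ by at most $\eta/16$ in total. So for *every* $W$, a multiple of one of the sampled matrices lies within $\eta/8$ of $\kappa_j[W]$.

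**Rounding.** Let $\mathcal D$ contain an orthonormal eigenbasis of each sampled matrix, for each $j$. By homogeneity we may take $w_2,\dots,w_j$ to be unit vectors. Suppose that
$$\eta':=|\kappa_j[w\otimes w_2\otimes W]|>\eta.$$
The matrix $S=\kappa_j[W]$ satisfies $\|S\|_F\le\|\kappa_j[w_j]\|_F\le B$ and $\|S^\top w\|\ge\eta'$. Lemma A.2 gives $v\in\mathcal D$ with $|\langle v,w\rangle|\ge\eta'/(4B)$. ∎

## C Proofs of the Upper Bounds

We treat all ranks together. Assumption 5.2 is in force whenever $r>1$.

### C.1 Properties of the Labeled Step

**Proposition C.1.** *Fix a subspace $V$ of constant dimension, and $\psi$ and $j$ as in Algorithm 1. Let $T=\mathbb E[\psi A_j(z)]$. Fix $w$ with $\|w\|\le1$ and $|T[w^{\otimes j}]|\ge\eta$. Suppose that $n$ is polynomial in $d$ and that, for a large constant $C$, one of the following holds.*

*(i) $M=\hat T_1\hat T_2^\top$ and $n\ge(d^{j/2}\vee d)\log^Cd$.*

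*(ii) $M$ is given by (2), $w=P_V^\perp\theta$ for a $k$-sparse unit vector $\theta$, and $n\ge k^j\log^Cd$.*

*Then, with probability $1-o(1)$, a left singular vector of $M$ has overlap at least $c$ with $w$. The constant $c=c(K,C_P,\eta)>0$ does not depend on $\dim V$.*

*Proof.* By (3), $\|\psi\|_q\lesssim q^K$. Put $X=\psi A_j(z)-T$. Lemma A.1 and Hölder's inequality give $\|T\|_F\lesssim1$ and
$$\|X[S]\|_q\lesssim q^{2K}\|S\|_F.\tag{7}$$
Let $\mathcal L$ be a linear map from tensors to a Euclidean space. Apply (7) to each of its coordinates and use Minkowski's inequality, first with $q=2$ and then with $q=\log d$. For independent copies $X_i$ of $X$, this gives
$$\mathbb E\|\mathcal LX\|^2\lesssim\|\mathcal L\|_{\rm HS}^2,\qquad \mathbb E\max_{i\le n}\|\mathcal LX_i\|^2\lessapprox\|\mathcal L\|_{\rm HS}^2.\tag{8}$$

*Case (i).* View all tensors as $d\times d^{j-1}$ matrices, and write $\hat T_l=T+E_l$ for $l=1,2$. By (8),
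$$\mathbb E\|E_lT^\top\|_F^2\lesssim d/n,\qquad\mathbb E\|E_l\|_F^2\lesssim d^j/n.$$
For $j=1$, it follows that $\mathbb E\|E_1E_2^\top\|^2\lesssim d^2/n^2$.

For $j\ge2$, (8) gives $\|\mathbb EXX^\top\|\lesssim d^{j-1}$ and $\|\mathbb EX^\top X\|\lesssim d$. Since $n\ge d$, (5) yields
$$\mathbb E\|E_1\|^2\lessapprox \frac{d^{j-1}}n+\frac{d^j}{n^2}\lessapprox\frac{d^{j-1}}n.$$
Now condition on $E_1$. The matrix $E_2E_1^\top$ is an average of $n$ copies of $Y=XE_1^\top$. By (8),
$$\|\mathbb EYY^\top\|\lesssim\|E_1\|_F^2,\qquad\|\mathbb EY^\top Y\|\lesssim d\|E_1\|^2,\qquad\mathbb E\max_i\|Y_i\|^2\lessapprox d\|E_1\|_F^2.$$
Applying (5) and averaging over $E_1$ gives $\mathbb E\|E_2E_1^\top\|^2\lessapprox d^j/n^2$.

For every $j$, we conclude that $\|M-TT^\top\|=o(1)$ in probability. Also $\|TT^\top\|_F\lesssim1$ and $\|TT^\top w\|\ge\|T^\top w\|^2\ge\eta^2$. Lemma A.2 finishes this case.

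*Case (ii).* By (7) and the Marcinkiewicz–Zygmund inequality, each $(\hat T_1-T)[b_1\otimes\dots\otimes b_j]$ has $L^q$ norm $O(q^{2K+1}/\sqrt n)$. Taking $q=\log d$ shows that $T$ is feasible for (2) with probability $1-o(1)$. On this event the minimizer satisfies $\|S\|_F\le\|T\|_F$.

The vector $w=\theta-P_V\theta$ is a combination of elements of $\mathcal B$ with total absolute weight at most $\sqrt k+\sqrt{\dim V}$. Hence
$$|(S-T)[w^{\otimes j}]|\le2\tau\big(\sqrt k+\sqrt{\dim V}\big)^j=o(1).$$
So $\|M^\top w\|\ge\eta/2$, and Lemma A.2 applies with no perturbation. ∎

### C.2 The Algorithm Cannot Stall

For a unit vector $a\in\mathbb R^r$, write $w_a=P_V^\perp\Theta^\star a$. Call $V$ *$K$-stalled* if both of the following hold for every such $a$.

- **(S1)** $|\kappa_j[w_a\otimes w_2\otimes\dots\otimes w_j]|\le1/K$ for all $3\le j\le K$ and all $w_2,\dots,w_j$ in the unit ball.
- **(S2)** $\big|\mathbb E\big[\mathcal T_i(y)\langle v,z\rangle^mA_j(z)[w_a^{\otimes j}]\big]\big|\le1/K$ for all $i\le K$, $0\le m\le K$, $1\le j\le s$, and all $v$ in the unit ball of $V$.

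**Proposition C.2.** *In either case (a) or case (b), for each $\varepsilon>0$ there is $K_0$ such that every $K$-stalled subspace with $K\ge K_0$ satisfies $\|P_V^\perp\Theta^\star\|_F\le\varepsilon$. The same $K_0$ works for all dimensions, admissible designs, signals and subspaces.*

*Proof.* Suppose not, and take counterexamples along a sequence $K\to\infty$. Set
$$u_K=\Theta^{\star\top}P_Vz,\qquad\xi_K=\Theta^{\star\top}P_V^\perp z.$$
These vectors have uniformly exponential tails. Along a subsequence, $(u_K,\xi_K)$ converges in law, together with all its moments, to some $(u,\xi)$.

Let $\Sigma=\operatorname{Cov}\xi$. Then $\operatorname{tr}\Sigma\ge\varepsilon^2$. By isotropy, $\operatorname{Cov}(u,\xi)=0$ and $\operatorname{Cov}u=I_r-\Sigma$. So $u$ takes values in $U:=\operatorname{range}(I_r-\Sigma)$.

**Step 1: the residual is an independent Gaussian.** By (S1), every joint cumulant of order at least three that involves a coordinate of $\xi$ vanishes. The cumulant generating function of $(u,\xi)$ is analytic near zero. It is therefore the sum of that of $u$ and that of $\mathcal N(0,\Sigma)$. Thus $\xi\sim\mathcal N(0,\Sigma)$, independently of $u$.

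**Step 2: the limit of (S2).** The sum $u+\xi$ has a density. For $r=1$ this is because $\Sigma>0$. For $r>1$ it follows from the upper bound in Assumption 5.2. Hence each $\phi_i$ is almost surely continuous at $u+\xi$.

The variable $A_j(z)[w_a^{\otimes j}]$ is a polynomial in $\langle a,\xi_K\rangle$. Its coefficients converge to those of the degree-$j$ monic Hermite polynomial for the variance $a^\top\Sigma a$. As $a$ and $1\le j\le s$ vary, these Hermite polynomials span all mean-zero polynomials in $\xi$ of degree at most $s$.

Take $v=P_V\Theta^\star b$ with $\|b\|=1$ in (S2). The powers $\langle b,u\rangle^m$ span all polynomials in $u$. By uniform integrability,
$$\mathbb E\big[\phi_i(u+\xi)\,\pi'(u)\,\pi(\xi)\big]=0$$
for all $i$, all polynomials $\pi'$, and all mean-zero polynomials $\pi$ of degree at most $s$.

Polynomials are dense in $L^2$ of any law with an exponential moment. Therefore
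$$F_{i,\pi}(t):=\mathbb E[\phi_i(t+\xi)\pi(\xi)]=0\tag{9}$$
for almost every $t$ under the law of $u$.

**Step 3: (9) holds Lebesgue-almost everywhere on $U$.** There is nothing to prove if $U=\{0\}$.

Let $r=1$ and $U=\mathbb R$. Each $u_K$ satisfies the Poincaré inequality with constant $C_P$. So does $u$, for bounded smooth functions with bounded derivative. If the support of $u$ had a gap, a smooth step placed inside the gap would have positive variance and zero energy. The support is thus an interval, and it is nondegenerate because $\operatorname{Var}u>0$.

The function $F_{i,\pi}$ is the convolution of a bounded function with a polynomial times a Gaussian density, so it is entire. It vanishes on an interval, and hence everywhere.

Let $r>1$. Then $P_Uu_K$ is a linear image of a marginal of dimension $\dim U$, under maps that can be chosen to converge to an invertible one. The lower density bounds in Assumption 5.2 pass to the limit. So every null set for the law of $u$ is Lebesgue-null in $U$.

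**Step 4: the contradiction.** We use the fact that convolution with a possibly degenerate Gaussian is injective on bounded functions. Indeed, after a further convolution we may assume that the Gaussian has a density $\gamma$. Then $D*\gamma=0$ says that $D\gamma$ has zero Laplace transform.

*Suppose $U\ne\mathbb R^r$.* Since $\Sigma$ is the identity on $U^\perp$, the vector $\xi'=P_U^\perp\xi$ is standard Gaussian on $U^\perp$ and independent of $P_U\xi$.

In case (b) this is already impossible. For a unit vector $a\in U^\perp$, the variable $\langle\Theta^\star a,z\rangle$ would converge in law to $\mathcal N(0,1)$.

In case (a), let $\pi$ be a mean-zero polynomial in $\xi'$ of degree at most $s^\star$. Put
$$D(t)=\mathbb E[\phi_i(t+\xi')\pi(\xi')],\qquad t\in U.$$
Step 3 says that the convolution of $D$ with the law of $P_U\xi$ vanishes. So $D=0$ almost everywhere, for all $i$ and $\pi$. Since the $\mathcal T_i$ determine signed measures, this means $s(U)>s^\star$, which contradicts the definition of $s^\star$.

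*Suppose $U=\mathbb R^r$.* Let $a$ be a unit eigenvector of $\Sigma$ with eigenvalue $\sigma^2>0$, and take $\pi(\xi)=\langle a,\xi\rangle$. This polynomial has degree one, so it is available in both cases. Gaussian integration by parts gives, in the sense of distributions,
$$F_{i,\pi}=\sigma^2\,\partial_a\big(\phi_i*\mathcal N(0,\Sigma)\big).$$
By Step 3, this convolution is invariant under translation along $a$. By injectivity, so is each $\phi_i$, up to null sets. Then $s(a^\perp)=\infty$, which contradicts $s^\star<\infty$. ∎

### C.3 Proof of Theorems 4.2 and 5.1, and of the List Guarantee in Theorem 5.3

Take $K_0$ from Proposition C.2 with accuracy $\varepsilon/3$, and work on the event of Theorem 4.1. By Hölder's inequality and Lemma A.1, the expectation in (S2) is Lipschitz in $v$, with a constant depending only on $K$ and $C_P$. Choose $\delta$ so that moving $v$ by $\delta$ changes it by at most $1/(2K)$.

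We follow one path $V_0\subseteq V_1\subseteq\cdots$ through the algorithm. Suppose that $V=V_t$ has $\|P_V^\perp\Theta^\star\|_F>\varepsilon/3$. Then $V$ is not $K$-stalled, so one of the two conditions fails for some $a$.

- If (S1) fails, Theorem 4.1 gives $v'\in\mathcal D$ with $|\langle v',w_a\rangle|\ge1/(4BK)$.
- If (S2) fails, some pair $(\psi,j)$ used by the algorithm has $|T[w_a^{\otimes j}]|\ge1/(2K)$. The current batches are independent of $V$, so Proposition C.1 applies. In the sparse case, note that $\Theta^\star a$ is $k$-sparse.

Either way, with probability $1-o(1)$, the algorithm constructs $V'=V+\mathbb Rv'$ with $|\langle v',w_a\rangle|\ge c$. Here $c$ depends only on $K$ and $C_P$. Set $V_{t+1}=V'$. Then
$$\|P_{V'}\Theta^\star\|_F^2-\|P_V\Theta^\star\|_F^2=\|P_{V'}P_V^\perp\Theta^\star\|_F^2\ge\|P_{V'}w_a\|^2\ge c^2.$$
The quantity $\|P_V\Theta^\star\|_F^2$ never exceeds $r$. So, with $t_{\max}=\lceil r/c^2\rceil+1$, the path reaches a subspace $V$ with $\|P_V^\perp\Theta^\star\|_F\le\varepsilon/3$. The total failure probability is $o(1)$, since only this path matters.

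The polar factor of $P_V\Theta^\star$ is a frame in $V$ within $2\varepsilon/3$ of $\Theta^\star$. The output net therefore contains a frame within $\varepsilon$ of $\Theta^\star$. Each subspace has polynomially many children and the depth is constant, so the running time is polynomial. ∎

### C.4 Proof of Corollary 4.3 and of the Selection in Theorem 5.3

**Prediction.** Fix a countable family of Lipschitz maps $\mathbb R^r\to[-1,1]^m$ that is dense for uniform convergence on compact sets. The laws of $x$ are uniformly tight. Moreover, either $\phi$ is continuous or these laws have uniformly bounded densities. So for each $\varepsilon_1>0$, one member $f$ of the family satisfies $\mathbb E\|f(x)-\phi(x)\|^2\le\varepsilon_1$ under all admissible designs.

Run the algorithm with accuracy $\sqrt{\varepsilon_1}/(1+\mathrm{Lip}(f))$. By isotropy, some listed frame $\Theta$ has
$$\mathbb E\|f(\Theta^\top z)-\phi(x)\|^2\le4\varepsilon_1.$$
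On $\log^2d$ fresh samples, minimize the squared error for the target $(\mathcal T_1(y),\dots,\mathcal T_m(y))$. The minimum is over all listed frames and the first $K$ members of the family, which include $f$ when $K$ is large.

There are polynomially many candidates. By Hoeffding's inequality, the selected pair has excess risk at most $5\varepsilon_1$ with probability $1-o(1)$. It remains to show that small excess risk forces alignment.

**Log-concave designs with $r=1$.** Suppose the excess risk tends to zero along a sequence with $|\langle\hat\theta,\theta^\star\rangle|\le1-\varepsilon$. The pairs $(x,x')$, where $x'=\langle\hat\theta,z\rangle$, are log-concave with uniformly nondegenerate covariance.

A subsequence converges in law to a log-concave density. Weak convergence of log-concave densities implies convergence in total variation (Cule and Samworth, 2010). In the limit, $\phi(x)$ is therefore almost surely a function of $x'$, and it still has variance at least $\nu$.

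The limit density is positive on an open convex set of full probability. On each axis-parallel rectangle in this set, $\phi(x)$ must be almost everywhere constant. By connectedness it is almost surely constant, which is a contradiction.

**Designs satisfying Assumption 5.2.** Let $W$ be the span of the selected frame, and suppose $\|P_W^\perp\Theta^\star\|>\varepsilon$. Then $W+\operatorname{span}\Theta^\star$ contains a unit vector $e\perp W$ such that $a=\Theta^{\star\top}e$ has $\varepsilon\le\|a\|\le1$.

The predictor takes the same value at $z$ and at $z+te$. By the lower density bound on $W+\operatorname{span}\Theta^\star$, its excess risk is at least
$$c_R\int_0^1\!\!\int_{\|x\|\le R}\|\phi(x+ta)-\phi(x)\|^2\,\mathrm dx\,\mathrm dt$$
for every $R$, with $c_R>0$.

The integral is continuous in $a$ and increasing in $m$ and $R$. For each $a\neq0$ it is eventually positive, because $s(a^\perp)<\infty$. By compactness, some fixed $m$ and $R$ bound it below uniformly over $\varepsilon\le\|a\|\le1$. Taking $\varepsilon_1$ small gives a contradiction. ∎

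## D Statistical Query Lower Bound

We prove Theorem 4.4 by expanding in Hermite polynomials of the *signal*, so that no expansion in the input is needed.

Let $H=L^2(\mathbb Q_y)$ and $\Psi(x)=\mathrm dp(\cdot\mid x)/\mathrm d\mathbb Q_y-1\in H$. For a standard Gaussian $G$, we have $\mathbb E[\Psi(G)h_j(G)]=0$ for $0\le j<s^\star$.

Fix a query $f$. Let $\alpha_\theta$ be its mean under the signal $\theta$, and let $\alpha_0$ be its mean under $\mu\otimes\mathbb Q_y$. Put $f_z=f(z,\cdot)-\alpha_0$ and $\sigma^2=\mathbb E\|f_z\|_H^2$, so that $\sigma^2\le\alpha_0(1-\alpha_0)$. Then
$$\alpha_\theta-\alpha_0=\mathbb E_z\big\langle f_z,\Psi(\langle\theta,z\rangle)\big\rangle_H.$$

Set $\beta=d^{-1/2}\log^2d$ and $\mathcal S=\{z:|\,\|z\|/\sqrt d-1|\le\beta\}$. By (3), $\mu(\mathcal S^c)=d^{-\omega(1)}$. For $g\sim\mathcal N(0,I_d)$ and a fixed $\rho$ with $|\rho-1|\le2\beta$, define
$$F_\rho(g)=\mathbb E_z\Big[\mathbf 1_{\mathcal S}(z)\,\big\langle f_z,\Psi\big(\rho\langle g,z\rangle/\sqrt d\big)\big\rangle_H\Big].$$

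**Step 1: rescaling leaks little into low degrees.** Let $c_j(\lambda)=\mathbb E[\Psi(\lambda G)h_j(G)]$ and $\Phi(a,v)=\mathbb E\Psi(a+\sqrt v\,G)$. Then
$$c_j(\lambda)=\frac{\lambda^j}{\sqrt{j!}}\,\partial_a^j\Phi(0,\lambda^2).$$
The heat equation $\partial_v\Phi=\frac12\partial_a^2\Phi$ gives $\partial_v^i\partial_a^j\Phi(0,1)=0$ whenever $j+2i<s^\star$. Since $\Psi$ is bounded, each derivative of $\Phi$ is bounded for $v\ge1/2$. Taylor's theorem yields
$$\|c_j(\lambda)\|_H^2\lesssim\beta^{s^\star-j}\qquad\text{for }j<s^\star\text{ and }|\lambda-1|\le4\beta.\tag{10}$$

**Step 2: the chaos expansion of $F_\rho$.** Write $\bar z=z/\|z\|$ and
$$b_j(z)=\mathbf 1_{\mathcal S}(z)\,\big\langle f_z,c_j(\rho\|z\|/\sqrt d)\big\rangle_H.$$
The degree-$j$ component of $F_\rho$ is $F_{\rho,j}(g)=\mathbb E_z[b_j(z)h_j(\langle g,\bar z\rangle)]$. For an independent copy $z'$ of $z$, the inequality $2|ab|\le a^2+b^2$ and symmetry give
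$$\mathbb E_gF_{\rho,j}^2=\mathbb E\big[b_j(z)b_j(z')\langle\bar z,\bar z'\rangle^j\big]\le\mathbb E\big[b_j(z)^2\,\mathbf 1_{\mathcal S}(z')\,|\langle\bar z,\bar z'\rangle|^j\big].$$
Fix a large constant $J>s^\star$. One-dimensional marginals of $z'$ have bounded moments, so the right side is at most $C_Jd^{-(j\wedge J)/2}\,\mathbb Eb_j^2$. Parseval's identity gives $\sum_j\mathbb Eb_j^2\lesssim\sigma^2$. Combining these facts with (10),
$$\Big\|\sum_{j<J}F_{\rho,j}\Big\|_2^2\lesssim\beta^{s^\star}\sigma^2,\qquad\Big\|\sum_{j\ge J}F_{\rho,j}\Big\|_2^2\lesssim d^{-J/2}\sigma^2.$$

We have $n\beta^{s^\star}\le d^{-\iota/2}$ for large $d$. By Gaussian hypercontractivity, the first sum exceeds $\sigma/(10\sqrt n)$ in absolute value with probability $d^{-\omega(1)}$. By Chebyshev's inequality, the second does so with probability $O(nd^{-J/2})$.

**Step 3: passing to the sphere.** Write $\theta^\star=g/\|g\|$. Except with probability $d^{-\omega(1)}$, the number $\rho_g=\sqrt d/\|g\|$ lies within $2\beta$ of $1$. On that event,
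$$\alpha_{\theta^\star}-\alpha_0=F_{\rho_g}(g)+o(1/n).$$
Since $\Psi$ is Lipschitz, the map $\rho\mapsto F_\rho(g)$ is $O(1)$-Lipschitz on the same event. Apply Step 2 on a grid of values of $\rho$ with mesh $1/(nd)$. Except with probability $O(n^2d^{1-J/2})$,
$$\Delta:=|\alpha_{\theta^\star}-\alpha_0|\le\frac{\sigma}{5\sqrt n}+\frac1{5n}.$$
Now use $\sigma^2\le\alpha_{\theta^\star}(1-\alpha_{\theta^\star})+\Delta$ and $2\sqrt{\Delta/n}\le\Delta+1/n$. These give
$$\Delta\le n^{-1}\vee\sqrt{\alpha_{\theta^\star}(1-\alpha_{\theta^\star})/n}.$$
So $\alpha_0$ is a valid answer to the query.

**Step 4: conclusion.** Let the oracle answer $\alpha_0$ whenever that answer is valid. Fix the algorithm's internal randomness, and consider the run in which every answer is $\alpha_0$. Its queries and outputs do not depend on $\theta^\star$.

Choose $J$ large enough for a union bound over the polynomially many queries. The actual run then coincides with this one with probability $1-o(1)$. Finally, a uniform unit vector has overlap at most $d^{-1/2}\log d$ with each of polynomially many fixed unit vectors, with probability $1-o(1)$. ∎
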